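# A Law of Robust Generalization: $N$ Models Are Worth $N$ Times the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging removes the statistical cost of adversarial robustness. However, the known guarantees begin only when the number of models reaches the dual VC dimension, which for a fully connected network is at least the input dimension. We determine, up to logarithmic factors, what smaller ensembles achieve.

Suppose that the class has VC dimension $d$ and each input has at most $2^\kappa$ perturbations. In the realizable setting, the majority of $N\ge5$ robust empirical risk minimizers, trained on random halves of the same $m$ examples, has expected robust error
$$\mathcal O\left(\frac dm+\frac{d\kappa}{Nm}\right).$$
The same law holds for ReLU networks with real weights under continuous $\ell_\infty$ perturbations, with $\kappa$ equal to the depth times the input dimension. We also prove an agnostic version, valid for an arbitrary training algorithm, and nearly matching lower bounds for every way of choosing and combining $N$ models. Thus the worst-case cost of robustness depends on the ensemble size and the sample size essentially through their product.

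The main tool is a *probe lemma*: if many independent models can be fooled at one point, then they can be caught on a simple set chosen before they are drawn.

## 1 Introduction

We show that in adversarial training, models can be exchanged for data. In the worst case, and up to logarithmic factors, training $N$ models on one sample is as effective as training one model on a sample $N$ times larger. This continues until robustness has no statistical cost left.

**Background.** Adversarial training [MMS+18] often attains small robust error on its training set and much larger robust error on new examples [SST+18, RWK20]. Ensembles of adversarially trained networks have been found to help [GSO+18]. Hanneke and Shaeiri [HS26] and Montasser [Mon26] recently proved that a sufficiently large bagged ensemble learns robustly at the classical VC rate. The former ask whether bagging imperfect minimizers can reduce robust overfitting. They also suggest that aggregation plays the role of overparameterization.

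**Formal framework.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a class, $\mathcal U:\mathcal X\to2^{\mathcal X}$ a perturbation map, and $\mathcal D$ a distribution on $\mathcal X\times\{0,1\}$. Write
$$\ell(f;(x,y)):=\mathbb 1\{\exists z\in\mathcal U(x):f(z)\ne y\},\qquad R(f):=\mathbb E_{Z\sim\mathcal D}\,\ell(f;Z),\qquad R^\star:=\inf_{h\in\mathcal H}R(h).$$
A *training algorithm* $\mathsf A$ maps samples to members of $\mathcal H$. It is a *robust empirical risk minimizer* (RERM) if it minimizes the average of $\ell$ on its input. We denote by $\mathrm{tr}_m$ the expected robust training error of $\mathsf A$ on an i.i.d. sample of size $1+\mathrm{Bin}(m,1/2)$. For a RERM, $\mathrm{tr}_m\le R^\star$.

We study two settings. In each, $d$ measures the class and $\kappa$ measures the adversary.

- **(F) Finite perturbation sets.** Here $\operatorname{VC}(\mathcal H)\le d$ with $d\ge1$, and $|\mathcal U(x)|\le2^\kappa$ for all $x$. For example, every attack on images with $p$ eight-bit coordinates has $\kappa\le8p$.
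- **(R) ReLU networks.** Here $\mathcal X=\mathbb R^p$, and $\mathcal H$ is any set of ReLU networks with a common architecture of depth $L$ and at most $W\ge\max\{p,2\}$ real parameters. Each $\mathcal U(x)$ is a compact axis-parallel box with non-empty interior, such as an $\ell_\infty$ ball. We put $\kappa:=Lp$ and $d:=WL\log W$. The latter is the nearly tight bound of [BHLM19] on the ordinary VC dimension.

**The central question.**

> *How many samples does robust learning require when only $N$ models can be trained and stored?*

**Prior work.** The two extremes are understood. A single model can fail to learn a class of VC dimension one [MHS19], although in setting (F) one RERM has realizable error $\widetilde{\mathcal O}(d(1+\kappa)/m)$ [AKM22]. At the other extreme, the vote over all $2^m$ subsamples attains the classical rates [HS26].

In the realizable setting, $\mathcal O(d^\star)$ RERM calls suffice, where $d^\star$ is the dual VC dimension. If $\mathcal U$ is unrestricted, fewer than $d^\star$ calls can fail at any given sample size [Mon26]. The sparse learners in both papers approximate the full vote uniformly over all inputs, an argument that says nothing when $N\ll d^\star$. For fully connected networks $d^\star\ge p$, so it calls for thousands of models even on small images.

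**A distinction from classical learning.** Without an adversary, one empirical risk minimizer is already minimax optimal up to a logarithm, so voting can gain little. With an adversary, we find that the gain is linear in the number of voters.

**Our contributions.** The learner runs $\mathsf A$ on $N$ independent random halves of the sample and takes a vote (Figure 1). It needs neither $d$ nor $\kappa$. The adversary sees the entire ensemble.

**Theorem 1 (Main result).** *There is a universal constant $C$ such that the following hold in both settings, for every training algorithm, every distribution, and every $m\ge1$.*

*(i) For $N\ge5$, the majority vote satisfies*
$$\mathbb E\,R(\widehat h)\le C\left(\mathrm{tr}_m+\frac dm\Big(1+\frac\kappa N\Big)\right).$$

*(ii) For $N\ge1$, the vote with a random threshold satisfies*
$$\mathbb E\,R(\widehat h)\le \mathrm{tr}_m+C\sqrt{\frac dm\Big(1+\frac{\kappa\log^3(2N)}N\Big)}.$$

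For a RERM, these are realizable and agnostic learning guarantees. For any other training algorithm, they bound robust overfitting.

No other use of $N$ models is substantially better. An *$N$-model learner* outputs $z\mapsto g(h_1(z),\dots,h_N(z))$, where $h_1,\dots,h_N\in\mathcal H$ and $g:\{0,1\}^N\to\{0,1\}$ may depend arbitrarily on the sample. Given a constant $c>0$, call $(\mathcal H,\mathcal U)$ *$K$-hard* if, for every $m$, every $N$-model learner has

- expected robust error at least $c\min\{1,K/m\}$ on some realizable distribution, and
- expected excess robust error at least $c\min\{1,\sqrt{K/m}\}$ on some distribution.

**Theorem 2 (Lower bounds).** *There are universal constants $c,C>0$ such that the following hold.*

*(a) Let $p\ge8$, $N\le p/2$ and $W\ge Cp$. Some class in setting (R), of depth $8$ and with $\ell_\infty$ perturbations, is $K$-hard for $K=Wp/N$.*

*(b) Let $N\le\kappa$ and $d\ge2\log(2N)$. Some pair in setting (F) is $K$-hard for $K=d\kappa/(N\log(2N))$.*

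*(c) For the parameters in (b), the realizable lower bound also holds for learners with unrestricted output that access the class through $N$ adaptive RERM calls. Here $\mathcal U$ is known, and the class is an unknown member of a known finite family in setting (F).*

**Broader impact.** For networks of constant depth, the two theorems give the worst-case realizable rate
$$\widetilde\Theta\left(\frac Wm+\frac{Wp}{Nm}\right).$$
Reaching the non-robust rate by aggregation therefore requires, and is achieved by, a factor of about $p$ more parameters. At the smallest useful sample size $m\approx W$, the ensemble has about $mp$ parameters. This is also the threshold in the law of robustness of Bubeck and Sellke [BS21]. Their theorem concerns Lipschitz interpolation of noisy labels, while ours concerns robust test error, and we claim no implication between them.

### 1.1 Technical Overview

We give here a complete proof of Theorem 1(i) in setting (F), and then describe what the other results require.

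> **Binomial Bagging with $N$ Models**
>
> **Input:** a sample $S=(Z_1,\dots,Z_m)$.
>
> 1. Draw independent uniformly random subsets $A_1,\dots,A_N\subseteq[m]$.
> 2. Compute $h_j:=\mathsf A(S_{A_j})$ in independent runs.
> 3. Set $\theta:=N/2$ (majority vote), or draw $\theta$ once, uniformly from $[N]$ (random threshold).
> 4. Return $\widehat h:=\mathbb 1\{h_1+\dots+h_N\ge\theta\}$.

*Figure 1: The sampled form of binomial bagging [HS26].*

**Probes.** The analysis in [HS26] fixes one perturbation of each example before the subsample is drawn. Against a small ensemble this is impossible, because the attack depends on the models that were actually drawn. We fix a *set* of perturbations instead. Given a label $y$, say that $h$ *errs on* $V$ if $h(z)\ne y$ for some $z\in V$. Otherwise $h$ *survives* $V$.

**Lemma 3 (Probe lemma).** *In either setting, for every integer $t\ge1$ and every $\eta\in(0,1]$, there is a family $\mathcal P$ of subsets of $\mathcal X$, called probes, with two properties.*

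*(a) The functions $(V,y)\mapsto\mathbb 1\{h\text{ errs on }V\}$ on $\mathcal P\times\{0,1\}$, for $h\in\mathcal H$, have VC dimension at most*
$$D(t,\eta):=Cd\big(1+\kappa/t+\ln(1/\eta)\big).$$

*(b) For every finitely supported distribution $\mu$ on $\mathcal H$ and every example $(x,y)$, there is a probe $V\subseteq\mathcal U(x)$ such that, with $\beta:=\mu\{h\text{ errs on }V\}$, independent $h_1,\dots,h_t\sim\mu$ satisfy*
$$\mathbb P\big[\text{all survive }V\text{, and all err at a common point of }\mathcal U(x)\big]\le\eta^t\beta^{\min\{t,2\}}.$$

Informally, an attack on $t$ independent models can devote only a $1/t$ share of its freedom to each. In both settings the probe is built greedily.

**Lemma 4.** *Let $E$ be a random set with finitely many possible values, and let $\mathcal Q$ be a non-empty family of sets. For every $s\ge1$, some union $V$ of at most $s$ members of $\mathcal Q$ satisfies*
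$$\mathbb P[E\cap V=\varnothing,\ E\cap Q\ne\varnothing]\le\frac{\mathbb P[E\cap V\ne\varnothing]}s\qquad\text{for all }Q\in\mathcal Q.$$

*Proof.* Starting from the empty set, add $s$ times a member of $\mathcal Q$ that most increases the probability of meeting $E$. At each step, adding $Q$ would have gained at least the left-hand side. The $s$ actual gains sum to $\mathbb P[E\cap V\ne\varnothing]$. ∎

*Proof of Lemma 3 in setting (F).* Let $\mathcal P$ consist of the sets of size at most $s:=\lceil2^{\kappa/t}/\eta\rceil$. Any $q$ probes contain at most $qs$ points. If $q\ge d$ labeled probes are shattered, Sauer's lemma gives $2^q\le(\mathrm eqs/d)^d$. Hence $q\le Cd\log(2s)$, which proves (a).

For (b), we may assume that $\mathcal U(x)$ is non-empty. Apply Lemma 4 to the error set of $h\sim\mu$ and the singletons in $\mathcal U(x)$. At each $z\in\mathcal U(x)$, the probability that $h$ survives $V$ and errs at $z$ is at most $\beta/s$. A union bound over $z$ gives $2^\kappa(\beta/s)^t\le\eta^t\beta^t$. ∎

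**Leave-one-out errors.** Put $n:=m+1$ and fix a sample $S=(Z_1,\dots,Z_n)$. Draw $A\subseteq[n]$ uniformly and let $h_A:=\mathsf A(S_A)$. Set $\varepsilon_i:=1$ if $i\notin A$, and $\varepsilon_i:=-1$ otherwise. For a random vector $v$ defined jointly with $A$, write
$$\mathrm{out}_i(v):=\mathbb E[v_i\mid i\notin A],\qquad \mathrm{in}_i(v):=\mathbb E[v_i\mid i\in A].$$
As in [HS26], we use the identity
$$\mathrm{out}_i(v)-\mathrm{in}_i(v)=2\,\mathbb E[\varepsilon_iv_i].\tag{1}$$

Let $\mu_i$ be the law of $h_A$ given $i\notin A$. When the learner is run on the sample $S^{-i}$ with $Z_i$ deleted, its members are independent with law $\mu_i$. Let $\lambda_i$ be the probability that this ensemble makes a robust error on $Z_i$, and let $T_i:=\mathbb E[\ell(h_A;Z_i)\mid i\in A]$. For $S\sim\mathcal D^n$, exchangeability gives
$$\mathbb E\,R(\widehat h)=\frac1n\,\mathbb E\sum_i\lambda_i,\qquad \mathrm{tr}_m=\frac1n\,\mathbb E\sum_iT_i.\tag{2}$$
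Theorem 1(i) therefore follows from the next lemma. Its proof uses the setting only through Lemma 3.

**Lemma 5.** *For the majority vote with $N\ge5$, every sample satisfies*
$$\sum_i\lambda_i\le66\sum_iT_i+Cd(1+\kappa/N).$$

*Proof.* Put $t:=\lceil N/4\rceil\ge2$ and $\eta:=1/(4\mathrm e)$. Let $V_i$ and $\beta_i$ be given by Lemma 3(b) for $\mu_i$ and $Z_i$. These probes depend on $S$ but not on $A$.

① **A failed vote is charged to its probe.** If the vote fails on $Z_i$, then at least $\lceil N/2\rceil\ge2t-1$ members err at one perturbation. So either $t$ members err on $V_i$, or $t$ survivors share an error. We bound the first event by Markov's inequality for the number of pairs erring on $V_i$, and the second by Lemma 3(b):
$$\lambda_i\le\frac{\binom N2}{\binom t2}\beta_i^2+\binom Nt\eta^t\beta_i^2\le33\beta_i^2.$$

② **Probes generalize.** Let $v_i:=\mathbb 1\{h_A\text{ errs on }V_i\}$. Then $\mathrm{out}_i(v)=\beta_i$ and $\mathrm{in}_i(v)\le T_i$. Put $a_i:=\beta_i-\mathrm{in}_i(v)$. By (1), Lemma 3(a), and the standard weighted Rademacher bound (3) in Section 2,
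$$\|a\|_2^2=2\,\mathbb E\sum_ia_i\varepsilon_iv_i\le C\sqrt{D(t,\eta)}\,\|a\|_2.$$

③ **Conclusion.** Since $\beta_i^2\le2\,\mathrm{in}_i(v)^2+2a_i^2\le2T_i+2a_i^2$, we obtain $\sum_i\beta_i^2\le2\sum_iT_i+CD(t,\eta)$. Substitute this into ①. ∎

**Continuous perturbations.** In setting (R) there is no finite set over which to take a union bound. Discretization also fails, because error regions can be arbitrarily thin. We build probes from affine subspaces of dimension $\mathcal O(p/t)$. A common error of $t$ networks can be moved to a vertex defined by $p$ linear constraints, and a typical network owns only $\mathcal O(p/t)$ of them. Deleting that network releases a low-dimensional subspace, on which a survivor is unlikely to err. The expected number of such vertices therefore decays geometrically as networks are added.

**The agnostic bound.** A single probe gives the wrong rate when the training error must appear with coefficient one. We use a probe at every scale $t\approx N2^{-l}$. At scale $l$ the adversary contributes about $d\kappa2^l/N$ to the dimension, but only a $2^{-l}$ fraction of the vote is at stake. The two factors cancel in a localized Rademacher bound.

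### 1.2 Further Implications

**High probability.** In the realizable setting, for $N\ge5$, a majority of $N$ RERMs attains robust error $\epsilon$ with probability $1-\delta$ from
$$\mathcal O\left(\frac{d(1+\kappa/N)+\log(1/\delta)}\epsilon\right)$$
examples. We use the conversion of [ACSZ23, Theorem 2.1], in the form applied in [HS26]. Suppose that a symmetric rule with a $[0,1]$-valued loss has total leave-one-out loss at most $M\ge1$ on all realizable samples. Then, with probability $1-\delta$, its risk averaged over the prefixes of lengths $\lfloor m/4\rfloor,\dots,m-1$ is at most $C(M+\log(1/\delta))/m$.

Lemma 5 supplies $M$ for the loss averaged over the learner's coins. By Markov's inequality, bagging a random prefix comes within a factor two of this bound with probability at least $1/2$. Repeat $\mathcal O(\log(2/\delta))$ times and select on a held-out sample of size $m$, using multiplicative Chernoff bounds. The selected ensemble still has $N$ members.

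**Query-bounded attackers.** Let $\mathcal U$ be arbitrary and $\operatorname{VC}(\mathcal H)\le d$. Consider an attacker that sees $(x,y)$, makes $Q$ label queries to the classifier, and outputs a point of $\mathcal U(x)$. Once its coins are fixed, it has at most $2^{Q+1}$ possible outputs for each $x$. These form a smaller perturbation map, under which the training error can only decrease. Theorem 1 thus bounds the success probability of each such attacker with $\kappa=Q+1$.

### 1.3 Additional Related Work

**Bagging.** Bagging is due to Breiman [Bre96], and Larsen [Lar23] proved it optimal for realizable PAC learning. Controlling a vote through squared error probabilities appears in [AHLZ24] and [Mon26]. Step ② above is closely related to the mean-square stability of bagging [SBW24].

**Geometric counting.** Charging the vertices of an arrangement to faces of a subarrangement is a classical method in computational geometry [CS89, Sha94]. Our bound on the dimension of network probes adapts the layer-by-layer partition in [BHLM19].

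**Lower bounds.** The idea of a perturbation that names the hypothesis it fools comes from [MHS19]. Montasser [Mon26] lets a perturbation name several hypotheses, and hides labels that the returned hypotheses do not reveal. Our lower bounds use both ideas. They add the quantitative dependence on $d$, $\kappa$ and $N$, the agnostic rate, and a realization by networks.

### 1.4 Conclusion, Discussion, and Future Directions

For finite perturbation sets and for ReLU networks under box perturbations, the cost of robustness falls in proportion to the ensemble size. Several questions remain open.

- Our bounds match only up to powers of $\log(2N)$ and, for networks, a factor $\log W$. We do not determine the dependence on depth.
- Theorem 1(ii) holds in expectation and lacks the first-order refinement that [HS26] obtains for the full vote.
- Theorem 2(a) concerns ensembles from a class with constrained weights. It is not a lower bound on the size of an arbitrary network.
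- The geometric argument uses piecewise linearity. We do not know whether the law holds for smooth activations or continuous Euclidean balls.

### 1.5 Organization

Section 2 collects conventions and standard tools. Section 3 completes the proof of Theorem 1, and Section 4 proves Theorem 2.

## 2 Preliminaries

### 2.1 Notation and Conventions

We write $\log$ for the base-two logarithm and $(a)_+:=\max\{a,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. A *flat* is a non-empty affine subspace.

A training algorithm may be randomized. We require that, on each sample, its output law is finitely supported and independent of the order of the examples. Any algorithm using a bounded number of random bits qualifies after its input is shuffled. We assume that the losses of the members and of the ensemble are jointly measurable in the sample and the test example. Probes are chosen only for a fixed sample, so they require no measurable selection.

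### 2.2 ReLU Networks

The units of a network lie in $L$ layers. The *pre-activation* of a unit is a bias plus a weighted sum of inputs and of outputs of earlier layers. A hidden unit outputs the positive part of its pre-activation. The last layer is a single unit with pre-activation $f$, and the classifier is $\mathbb 1\{f\ge0\}$. There are at most $W$ units, so $L\le W$.

A *pattern* $\sigma$ declares each hidden unit active or inactive. The pattern *realized* at $z$ activates exactly the units with non-negative pre-activation at $z$. Replacing the active ReLUs by the identity and the inactive ones by zero turns the pre-activation of each unit $g$ into an affine function $a_g^\sigma$. Its coefficients are polynomials of degree at most $L$ in the parameters.

### 2.3 Standard Tools

**Covering and chaining.** Let $\mathcal V\subseteq\{0,1\}^n$ have VC dimension at most $D\ge1$. For every probability measure $\nu$ on $[n]$ and every $\rho\in(0,1]$, it has an $L_1(\nu)$ cover of radius $\rho$ by at most $(\mathrm e/\rho)^{CD}$ binary vectors [Hau95].

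Dudley's inequality [DL01, Chapter 3] states that a finite set $\mathcal W$ in the Euclidean ball of radius $\Delta$ satisfies
$$\mathbb E\max_{w\in\mathcal W}\langle\varepsilon,w\rangle\le C\int_0^\Delta\sqrt{\ln\mathcal N(\mathcal W,u)}\,\mathrm du,$$
where $\mathcal N$ is the Euclidean covering number. Taking $\nu_i\propto a_i^2$ gives
$$\mathbb E\max_{v\in\mathcal V}\sum_ia_i\varepsilon_iv_i\le C\sqrt D\,\|a\|_2.\tag{3}$$

**Patterns.** Any $M$ affine functions $a_j$ on $\mathbb R^q$ produce at most $(M+1)^q$ vectors $(\mathbb 1\{a_j(z)\ge0\})_j$. Applying this layer by layer shows that
$$u\text{ networks jointly realize at most }(uW+1)^{Lq}\text{ patterns on a flat of dimension at most }q.\tag{4}$$

**Signs of polynomials.** Any $M\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables have at most $(8\mathrm e\Delta M/W)^W$ sign vectors in $\{-,0,+\}^M$. This is Warren's bound in the form of [GJ95].

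**Signs of minors.** The signs of all square minors of a real matrix $G$ determine the set $\{\operatorname{sign}(Gz)\}_z$ [BLS+99, Chapter 3]. Now list the coefficient vectors of some affine functions, together with that of the constant function $1$, as rows. The signs of the minors then determine which systems of strict and weak inequalities in these functions are feasible.

## 3 Proof of the Main Result

Sections 3.1 and 3.2 prove Lemma 3 in setting (R), which completes Theorem 1(i). Sections 3.3 and 3.4 prove Theorem 1(ii).

### 3.1 Constructing Probes for Networks

Put
$$r:=\min\{p,\lfloor4p/t\rfloor\},\qquad\Gamma:=3tW,\qquad s:=\big\lceil2\,\Gamma^{22Lp/t}\eta^{-2}\big\rceil.$$
A *piece* is the intersection of a box with a flat of dimension at most $r$. A probe is a union of at most $s$ pieces.

*Proof of Lemma 3(b) in setting (R).* Write $P:=\mathcal U(x)$. For each $h$ in the support of $\mu$, fix a network with output $f_h$ that represents it.

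① **The probe.** Let $o_h:=f_h$ if $y=0$, and $o_h:=-f_h-\gamma_0$ if $y=1$. The compact set $E_h:=\{z\in P:o_h(z)\ge0\}$ consists of errors of $h$. Since the support is finite, we can choose $\gamma_0>0$ so small that any subfamily with a common error in $P$ has intersecting sets $E_h$.

Apply Lemma 4 to $E_h$ and the pieces $F\cap P$. The resulting probe $V$ satisfies
$$\mu\{h\text{ survives }V,\ E_h\cap F\ne\varnothing\}\le\beta/s\quad\text{for every flat }F\text{ of dimension at most }r.\tag{5}$$

② **A random perturbation.** For sufficiently small $\gamma>0$, inequality (5) also holds for the larger sets $E_h^\gamma:=\{z\in P:o_h(z)\ge-2\gamma\}$. Indeed, suppose that for arbitrarily small $\gamma$, some flat of dimension at most $r$ meets all the sets $E_h^\gamma$ of a given subfamily. Pick intersection points and pass to a convergent subsequence. The limits lie in the sets $E_h$ and span a flat of dimension at most $r$. There are finitely many subfamilies, so one $\gamma$ works for all.

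Draw $h_1,\dots,h_t\sim\mu$. In the network computing $o_{h_j}+\gamma$, add independent uniform noise from $[-\xi,\xi]$ to every bias. Choose $\xi>0$ so small that every output changes by at most $\gamma$. The perturbed networks are i.i.d. Their outputs $\widetilde o_j$ define sets $\widetilde E_j:=\{z\in P:\widetilde o_j(z)\ge0\}$ with
$$E_{h_j}\subseteq\widetilde E_j\subseteq E_{h_j}^\gamma.$$
From now on, patterns refer to the perturbed networks, and survival refers to the original ones.

③ **Cells and flags.** Let $\sigma$ be any joint pattern of the first $u$ networks, where $0\le u\le t$. Its *cell* $C_\sigma$ is the polytope defined by the following constraints:

- the $2p$ inequalities of $P$;
- $a_g^\sigma\ge0$ for each active unit, and $a_g^\sigma\le0$ for each inactive unit;
- $a_g^\sigma\ge0$ for each of the $u$ output units.

There are at most $\Gamma$ constraints. By induction on the layers, each pre-activation equals $a_g^\sigma$ on $C_\sigma$. Hence the cells have union $P\cap\widetilde E_1\cap\dots\cap\widetilde E_u$.

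Almost surely, for every $\sigma$, any constraints with a common zero have linearly independent gradients. To see this, note that the gradients do not depend on the biases. The constant terms of the functions $a_g^\sigma$ are a triangular affine function of the noise, with unit diagonal, so they have a joint density. A linear dependence involving a unit is therefore compatible with a common zero only with probability zero. A dependence among box constraints alone involves two opposite facets, which are disjoint.

A *flag* is a pair $(\sigma,v)$ in which $v$ is a vertex of $C_\sigma$. Exactly $p$ constraints are tight at a flag. Moreover, $\sigma$ agrees with the pattern realized at $v$ except possibly on tight constraints. A flag is therefore determined by this realized pattern, the tight set, and the values of $\sigma$ on the tight set. By (4), the number of flags is at most
$$\Gamma^{Lp}\,\Gamma^p\,2^p\le\Gamma^{3Lp}.\tag{6}$$
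Let $X_u$ be the number of flags if $h_1,\dots,h_u$ all survive, and let $X_u:=0$ otherwise. A non-empty polytope has a vertex, so the event in Lemma 3(b) implies $X_t\ge1$.

④ **Adding one network.** We claim that
$$\mathbb EX_u\le2\,\Gamma^{4Lr}\,\frac\beta s\,\mathbb EX_{u-1}\qquad\text{for }t/2\le u\le t.\tag{7}$$
Call a network *light* for a flag if it owns at most $r$ of the tight constraints. Any other network owns more than $4p/t\ge2p/u$ of them. Thus at least half of the $u$ networks are light. By exchangeability, it suffices to count the flags for which network $u$ is light, at the cost of a factor two.

Consider such a flag $(\sigma,v)$. Let $\sigma'$ be the restriction of $\sigma$ to the first $u-1$ networks. Let $I$ be the set of tight constraints not owned by network $u$. Their common zero set is a flat $F$ of dimension at most $r$.

The set $C_{\sigma'}\cap F$ is a face of $C_{\sigma'}$ containing $v$, so it contains a vertex $v'$ of $C_{\sigma'}$. Hence $I$ is obtained from the tight set of the flag $(\sigma',v')$ by deleting at most $r$ constraints. When the first $u-1$ networks survive, $(\sigma',I)$ therefore belongs to a list of at most $(p+1)^rX_{u-1}$ pairs determined by those networks.

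Condition on those networks and fix a pair in the list. It contributes to $X_u$ only if $h_u$ survives and $\widetilde E_u$ meets $F$. By ②, this has probability at most $\beta/s$.

A flag extending the pair is determined by three choices for network $u$: a pattern realized on $F$, at most $r$ tight constraints, and the values of $\sigma$ on them. By (4), there are at most $(W+1)^{Lr}(W+1)^r2^r\le\Gamma^{3Lr}$ extensions. Since $(p+1)^r\le\Gamma^{Lr}$, this proves (7).

⑤ **Conclusion.** Apply (7) for all $w:=\lfloor t/2\rfloor+1$ admissible values of $u$, and then apply (6). The choice of $s$ gives $2\Gamma^{4Lr}/s\le\Gamma^{-6Lp/t}\eta^2\le1$. Since $w\ge t/2$ and $w\ge\min\{t,2\}$,
$$\mathbb P[X_t\ge1]\le\Gamma^{3Lp}\big(\Gamma^{-6Lp/t}\eta^2\beta\big)^w\le\eta^t\beta^{\min\{t,2\}}.\qquad∎$$

### 3.2 The Dimension of Network Probes

*Proof of Lemma 3(a) in setting (R).* Suppose that $q\ge W$ labeled probes are shattered. Fix affine coordinates on the flat of each of their at most $qs$ pieces. We refine a partition of the parameter space $\mathbb R^W$ in $L$ rounds, keeping the following invariant. Before round $l$, the set of patterns of layers $1,\dots,l-1$ realized on each flat is constant on every part.

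In round $l$, consider a part, a piece, and one such realized pattern $\sigma$. Form a matrix whose rows are the coefficients, on the flat, of the constant function $1$, the $2p$ box constraints, and the functions $a_g^\sigma$ for units in layers up to $l$. It has at most $4W$ rows and $r+1$ columns. Its at most $(8W)^{r+1}$ square minors are polynomials in the parameters of degree at most $L(r+1)\le2W^2$.

Refine the part according to the signs of these minors, for all pieces and all realized $\sigma$. By (4), this involves at most $q\Lambda$ polynomials, where
$$\Lambda:=s\,(W+1)^{Lr}(8W)^{r+1}.$$
An extension of $\sigma$ is realized exactly when a system of strict and weak inequalities in the rows is feasible. The signs therefore determine the realized extensions, which preserves the invariant. In round $L$, they likewise determine whether the network errs on each piece.

Warren's bound now gives $2^q\le(16\mathrm eWq\Lambda)^{WL}$. Hence
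$$q\le CWL\log(W\Lambda)\le CWL\big(\log s+(1+Lr)\log W\big).$$
We have $Lr\le4\kappa/t$ and $\log s\le2+22(\kappa/t)\log(3tW)+2\log(1/\eta)$. Finally,
$$(\kappa/t)\log(3tW)\le C(1+\kappa/t)\log W.$$
This is immediate for $t\le W^4$, and otherwise follows from $\kappa\le W^2\le\sqrt t$. Thus $q\le D(t,\eta)$. ∎

### 3.3 A Localized Leave-One-Out Bound

**Lemma 6.** *Let $\tau\in(0,1]$, $D\ge1$ and $\mathcal V\subseteq\{0,1\}^n$. Suppose that for every $\rho\in(0,\tau]$, the set $\mathcal V$ is covered by at most $(\mathrm e/\rho)^D$ Hamming balls of radius $\rho n$. Then every random $v\in\mathcal V$ defined jointly with $A$ satisfies*
$$\sum_i\min\{\mathrm{out}_i(v),\tau\}\le\sum_i\mathrm{in}_i(v)+C\sqrt{n\tau D\ln(\mathrm e/\tau)}.$$

*Proof.* Put $\Lambda:=D\ln(\mathrm e/\tau)$, and define
$$I:=\{i:\mathrm{in}_i(v)<\min\{\mathrm{out}_i(v),\tau\}\},\qquad X:=\sum_{i\in I}\big(\mathrm{out}_i(v)-\mathrm{in}_i(v)\big).$$
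The difference of the two sums in the statement is at most $\min\{X,n\tau\}$. If $\Lambda\ge n\tau/4$, the bound $n\tau$ suffices. Otherwise set $\alpha:=\sqrt{\Lambda/(n\tau)}<1/2$.

Let $\bar v$ be a nearest center to $v$ in a cover of radius $\tau n$. The possible differences $v-\bar v$ have Euclidean norm at most $\sqrt{n\tau}$. For $\rho\le\tau$, they have a Euclidean cover of radius $\sqrt{\rho n}$ and size at most $(\mathrm e/\rho)^{2D}$. Dudley's inequality gives
$$\mathbb E\sum_{i\in I}\varepsilon_i(v_i-\bar v_i)\le C\sqrt{n\tau\Lambda}.$$

Every fixed binary vector $b$ satisfies $\mathbb E\exp\big(2\alpha\sum_{i\in I}(\varepsilon_i-\alpha)b_i\big)\le1$. There are at most $\mathrm e^\Lambda$ centers, so Jensen's inequality yields
$$\mathbb E\sum_{i\in I}\varepsilon_i\bar v_i\le\frac\Lambda{2\alpha}+\alpha\,\mathbb E\sum_{i\in I}\bar v_i\le\frac\Lambda{2\alpha}+\alpha\Big(\frac X2+2n\tau\Big).$$
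The last step uses $\mathbb E\sum_{i\in I}v_i=X/2+\sum_{i\in I}\mathrm{in}_i(v)\le X/2+n\tau$. Adding the two estimates and using (1) gives $X/2\le X/4+C\sqrt{n\tau\Lambda}$. ∎

### 3.4 Probes at Every Scale

*Proof of Theorem 1(ii).* Fix $S$ and use the notation of Section 1.1. For either label, the number of thresholds $\theta\in[N]$ that fail on an example equals the largest number of members erring at one perturbation. Thus
$$\lambda_i=\frac1N\,\mathbb E\max_{z\in\mathcal U(x_i)}\big|\{j:h_j(z)\ne y_i\}\big|,$$
where the $h_j\sim\mu_i$ are independent and an empty maximum is zero.

① **One scale.** For $l\ge1$, put $t_l:=\lceil N2^{-l}\rceil$ and $\eta_l:=4^{-l}/\mathrm e$. Let $V_{i,l}$ be the corresponding probe for $\mu_i$ and $Z_i$. The dimension bound at this scale is
$$D_l:=D(t_l,\eta_l)\le Cd\big(l+\kappa\min\{1,2^l/N\}\big).$$
Let $F_{i,l}$ be the set of hypotheses that err on $V_{i,1}\cup\dots\cup V_{i,l}$, with $F_{i,0}:=\varnothing$.

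The probability that some $t_l$ survivors of $V_{i,l}$ share an error is at most $\binom N{t_l}\eta_l^{t_l}\le2^{-l}$. Outside this event, fewer than $N2^{-l}$ survivors err at any one perturbation. Therefore $\lambda_i\le\mu_i(F_{i,l})+2^{1-l}$. Since also $\lambda_i\le1$, setting $\tau_l:=\min\{1,2^{2-l}\}$ gives
$$\lambda_i\le\mu_i(F_{i,l-1})+\tau_l\qquad\text{for all }l\ge1.\tag{8}$$

② **Combining the scales.** We claim that
$$\lambda_i\le\sum_{l\ge1}\min\{\mu_i(F_{i,l}\setminus F_{i,l-1}),\tau_l\}.\tag{9}$$
If some increment exceeds its cap, take the first such $l$. The first $l$ terms then sum to the right-hand side of (8). Otherwise the series equals $\lim_l\mu_i(F_{i,l})$, and we let $l\to\infty$ in (8).

③ **Bounding each increment.** Define $v^l_i:=\mathbb 1\{h_A\in F_{i,l}\setminus F_{i,l-1}\}$. For fixed $i$, these events are disjoint, and each implies a robust error on $Z_i$. Hence $\sum_l\mathrm{in}_i(v^l)\le T_i$.

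The vector $v^l$ is a coordinatewise function of the error vectors at scales $1,\dots,l$. Cover each of those classes at radius $\rho n/l$. For $\rho\le\tau_l$ we have $l\le2/\rho$, so $\mathrm el/\rho\le(\mathrm e/\rho)^2$. Lemma 6 therefore applies with $\tau=\tau_l$ and $D=C(D_1+\dots+D_l)$. Together with (9), it gives
$$\sum_i\lambda_i-\sum_iT_i\le C\sqrt n\sum_{l\ge1}\sqrt{l2^{-l}}\sum_{a\le l}\sqrt{D_a}\le C\sqrt n\sum_{a\ge1}\sqrt{a2^{-a}D_a}.$$
The last sum is at most
$$C\sqrt d\,\sum_{a\ge1}\Big(a2^{-a/2}+\sqrt{\kappa a\min\{2^{-a},1/N\}}\Big)\le C\sqrt d\left(1+\sqrt{\frac{\kappa\log^3(2N)}N}\right).$$
Averaging over $S$ and using (2) completes the proof. ∎

## 4 Proof of the Lower Bounds

### 4.1 A Criterion for Hardness

**Lemma 7.** *Let $M\ge2$ and $\mathcal H=\{h_w:w\in\{0,1\}^M\}$. Suppose that for $e\in[M]$ and $b,y\in\{0,1\}$ there are examples $Z_{e,b,y}$ with label $y$ such that:*

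*(P1) $h_w$ is robustly correct on $Z_{e,b,y}$ whenever $w_e=b$;*

*(P2) for any $w^1,\dots,w^N$, some perturbation of $Z_{e,b,y}$ is misclassified by every $h_{w^l}$ with $w^l_e\ne b$.*

*Then $(\mathcal H,\mathcal U)$ is $M$-hard, with a universal constant $c$.*

*Proof.* Consider an output $g(h_{w^1},\dots,h_{w^N})$. At the perturbation given by (P2), member $l$ predicts $y\oplus b\oplus w^l_e$. The examples $Z_{e,0,y}$ and $Z_{e,1,1-y}$ thus produce the same votes and have opposite labels. So the output fails on at least one example in each of these two pairs.

Set $\widehat w_e:=1$ if the output fails on $Z_{e,0,0}$. Otherwise set $\widehat w_e:=0$, in which case it fails on $Z_{e,1,1}$.

Draw the target $w$ uniformly. To generate an example, draw $e\sim\nu$, draw $y$ uniformly, and let $b=w_e$ with probability $(1+\epsilon)/2$. Then $R^\star\le(1-\epsilon)/2$, while the output has robust error at least
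$$\frac{1-\epsilon}2+\frac\epsilon2\sum_e\nu_e\mathbb 1\{\widehat w_e\ne w_e\}.$$

For the realizable bound, take $\epsilon=1$ and $\nu_e=1/(m+M)$ for $e<M$, with the remaining mass on $M$. Each $e<M$ is absent from the sample with probability at least $1/3$, and its bit is then guessed incorrectly with probability $1/2$. The expected error is at least $(M-1)/(12(m+M))$.

For the agnostic bound, take $\nu$ uniform and $\epsilon=\frac14\min\{1,\sqrt{M/m}\}$. The sample laws for two targets differing in one bit have Kullback–Leibler divergence at most $3m\epsilon^2/M\le3/16$. By Pinsker's inequality, each bit is guessed incorrectly with probability at least $1/4$. The expected excess error is at least $\epsilon/8$. ∎

### 4.2 Finite Perturbation Sets

*Proof of Theorem 2(b).* Let $J:=\lfloor d/\log(2N)\rfloor$, $B:=\lfloor\kappa/N\rfloor$ and $M:=JB\ge K/4$. Split $w$ into *keys* $w_1,\dots,w_J\in\{0,1\}^B$, and index its bits by $e=(j,i)$.

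An instance is a tuple $(j,i,b,y,u)$, where $u=(u_1,\dots,u_N)$ is a list of $N$ keys. The adversary may replace $u$ arbitrarily, so there are $2^{NB}\le2^\kappa$ perturbations. Define
$$h_w(j,i,b,y,u):=y\oplus\mathbb 1\big\{w_{j,i}\ne b\text{ and }w_j\in\{u_1,\dots,u_N\}\big\}.$$
Property (P1) is immediate. Property (P2) follows by taking $u_l=w^l_j$.

On instances with a given $j$, the prediction depends only on $w_j$, and each instance is flipped by at most $N$ keys. Shattering $v$ such instances thus requires $2^{v-1}\le N$. Hence $\operatorname{VC}(\mathcal H)\le J\log(2N)\le d$, and Lemma 7 applies. ∎

### 4.3 ReLU Networks

*Proof of Theorem 2(a).* Let $B:=\lfloor(p-4)/N\rfloor\ge p/(4N)$, and use $J$ keys of $B$ bits. The example $Z_{(j,i),b,y}$ has instance $(2j,2i,2b,2y,\frac12,\dots,\frac12)$, and the perturbation radius is $1/2$. Call $NB$ of the coordinates after the first four $u_{l,a}$, where $l\in[N]$ and $a\in[B]$. They range over $[0,1]$.

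The first four coordinates range over disjoint intervals for different values of $j,i,b,y$. Univariate piecewise linear functions with $\mathcal O(J+B)$ breakpoints in total therefore compute, exactly on these balls,
$$b,\qquad y,\qquad \chi_a:=\mathbb 1\{a=i\},\qquad \omega:=\sum_a2^{a-1}w_{j,a}.$$
These quantities are non-negative, so each can be stored in one unit of the second layer. Define
$$\Delta_l:=\Big|\sum_a2^{a-1}u_{l,a}-\omega\Big|+2^B\sum_a\min\{u_{l,a},1-u_{l,a}\}+\sum_a\big(\chi_a-|u_{l,a}-b|\big)_+,$$
$$\psi:=\min\Big\{1,\sum_l(1-2\Delta_l)_+\Big\},\qquad f_w:=|y-\psi|-\tfrac12.$$
These formulas give one architecture of depth $8$ with $\mathcal O(J+p)$ parameters. Since $W\ge Cp$, we may take $J\ge2$ proportional to $W$.

Suppose that $\Delta_l<1/2$. The first two terms force the rounding of $u_l$ to equal $w_j$. The third forces bit $i$ of this rounding to differ from $b$. Thus, if $w_{j,i}=b$, then $\psi=0$ throughout the ball and the prediction is $y$. This proves (P1).

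If $w_{j,i}\ne b$ and $u_l=w_j$, then $\Delta_l=0$ and $\psi=1$, so the prediction is $1-y$. Taking $u_l=w^l_j$ for every $l$ proves (P2). Lemma 7 applies with $M=JB=\Omega(Wp/N)$. ∎

On the realizable samples above, some $h_w$ has zero robust training error. The realizable bound therefore also applies to bagging over the fully trainable architecture, for a RERM that breaks ties in favor of these networks.

### 4.4 Learners with Unrestricted Output

*Proof of Theorem 2(c).* Keep $J,B,M$ from Section 4.2, and put $n_0:=8(NM+1)$. A *point* is a triple $z=(a,e,u)$, where $a\in[n_0]$, $e=(j,i)$, and $u$ is a list of $N$ keys. A *bundle* is a pair $(a,e)$ together with a set of points having those first two coordinates. The instance space consists of all points and bundles. The perturbations of a bundle are its points, and the only perturbation of a point is itself.

For each assignment $\pi$ of bits to the points, define a class by
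$$h^\pi_w(a,e,u):=\begin{cases}w_e,&w_j\in\{u_1,\dots,u_N\},\\ \pi(a,e,u),&\text{otherwise,}\end{cases}$$
with value $0$ on bundles. As in Section 4.2, its VC dimension is at most $d$. The oracle returns the lexicographically first minimizer $w$ together with the whole function $h_w^\pi$.

Draw $\pi$ and the target $w$ uniformly. To generate an example, draw $a$ uniformly and draw $e$ from the distribution $\nu$ used in the realizable part of Lemma 7. Output the bundle of points $(a,e,u)$ with $\pi(a,e,u)=w_e$, labeled $w_e$. This distribution is realized by $h_w^\pi$.

Fix the learner's coins and condition on the sample. Let $e=(j,i)$ be absent from it. For any fixed sequence of answers $w^1,\dots,w^N$, consider the points
$$z_a:=\big(a,e,(w^1_j,\dots,w^N_j)\big),\qquad a\in[n_0].$$
None of the functions $h^\pi_{w^l}$ depends on the bits $\pi(z_a)$. The predictor that the learner would output on these answers is therefore independent of those bits. By Hoeffding's inequality, it disagrees with at least a quarter of them, except with probability $\exp(-n_0/8)$. A union bound over the $2^{NM}$ answer sequences shows that the actual output does so with probability at least $1/2$.

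The bit $w_e$ is uniform and independent of $\pi$ and of the interaction. A disagreement at $z_a$ is a robust error on the example indexed by $(a,e)$ whenever $w_e=\pi(z_a)$. The expected error on examples with index $e$ is therefore at least $1/16$. Summing over absent indices gives expected robust error at least $(M-1)/(48(m+M))$. Some pair $(\pi,w)$ attains this average. ∎
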